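# Weight-Adapted Orderings for Frame Quantization of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order Sigma-Delta ($\Sigma\Delta$) quantization of a weight matrix runs through a frame in an order shared by all columns. For a general unit-norm tight frame of $N$ vectors in $\mathbb R^d$, orders taken from traveling salesman tours guarantee the error $O(N^{-1/d})$. We prove that for every such frame and every weight matrix, some order achieves the optimal rate $O(1/N)$, with a constant polynomial in the size of the matrix. The proof rests on a rearrangement theorem for arbitrary bounded set functions. We also give a polynomial-time algorithm in fixed dimension that loses only logarithmic factors, and we show that the order must in general depend on the weights.

**Keywords:** Neural Network Quantization, Sigma-Delta Quantization, Finite Frames, Vector Rearrangement

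## 1 Introduction

*Frame quantization* represents a vector as a linear combination of redundant frame elements, with coefficients from a small alphabet. The first-order $\Sigma\Delta$ algorithm of Benedetto, Powell and Yılmaz [5] selects the coefficients one at a time and passes each rounding error to the next step. Its accuracy therefore depends on the order of the frame.

Czaja and Na [9] applied this algorithm to trained neural networks. They fix a unit-norm tight frame $F=\{e_1,\dots,e_N\}\subset\mathbb R^d$ and a permutation $p$, and use both for all columns of a weight matrix. Their analysis goes through the *frame variation*
$$\sigma(F,p)=\sum_{n<N}\|e_{p(n)}-e_{p(n+1)}\|.$$
Frames sampled from a smooth path, such as harmonic frames, have bounded variation and error $O(1/N)$ [5, 7]. For general frames, the traveling salesman estimates of Wang [18] and of Benedetto, Oktay and Tangboondouangjit [4] give $O(N^{-1/d})$, and this is the rate in [9]. In a network, $d$ is the width of a layer, so the guarantee hardly improves with $N$. Better tours cannot repair this: for the well-separated tight frames of [8], every permutation has $\sigma(F,p)/N\ge c_dN^{-1/(d-1)}$.

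In post-training quantization, however, the weights are known before the permutation is chosen. This suggests a question: *how accurate is first-order $\Sigma\Delta$ quantization if the shared permutation may depend on the weight matrix?*

Other approaches to higher accuracy change the decoder [6] or use a special sampling geometry [12]. One can also abandon $\Sigma\Delta$. Rounding by linear algebra [1, 3], of the kind used for networks in [14], gives $O(1/N)$ for every unit-norm tight frame. That argument chooses the rounded coefficients of each column freely, whereas here one permutation determines all of them through a discontinuous recursion. We keep the recursion, its initial state and the decoder exactly as in [9].

Write $m$ for the number of columns, $\delta$ for the step size, and $\kappa=\min\{d,\log_2(2N)\}$. We obtain three results.

1. In Section 4 we prove a rearrangement theorem for bounded set functions. As in the Steinitz lemma [10], the bound is independent of the number of vectors. Unlike there, the summands themselves change with the order.
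2. In Section 5 we deduce that every unit-norm tight frame has a permutation for which all $m$ columns have error at most $300\,\delta md^2\kappa^{3/2}/N$. This holds for every alphabet size, including one bit. For fixed $d$, a randomized polynomial-time algorithm achieves $C_d\,\delta\sqrt m(\log N)^{d+4}/N$. The rate $O(1/N)$ follows for feedforward and residual networks, with one permutation for the whole network.
3. In Section 6 we show that the rate $1/N$ is optimal, and that for $d\ge5$ it cannot in general be attained by a permutation independent of the weights. The exponent $1/2$ of $m$ in the second bound is optimal up to $1/(d-2)$.

## 2 Preliminaries

Let $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a $d\times m$ matrix $M$, let $\|M\|_c$ be the largest norm of a column and $\|M\|_*$ the sum of the norms of the columns. These norms are dual under the entrywise inner product. Throughout, $D=dm$, and $c_d,C_d$ are positive constants depending only on $d$.

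Unit vectors $e_1,\dots,e_N\in\mathbb R^d$ form a *finite unit-norm tight frame* (FUNTF) if $x=\frac dN\sum_k\langle x,e_k\rangle e_k$ for all $x$.

We use three published results.

**Theorem 2.1** (Kakutani [11]). *A set-valued map from a nonempty compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values, has a point that belongs to its own image.*

**Theorem 2.2** ([8, Theorem 1], for 2-designs). *For $s\ge2$ and all sufficiently large $N$, there are unit vectors $f_1,\dots,f_N\in\mathbb R^{s+1}$ with $\sum f_k=0$, $\sum f_kf_k^T=\frac N{s+1}I$, and $\|f_k-f_l\|\ge c_sN^{-1/s}$ for $k\ne l$.*

**Theorem 2.3** ([2, Theorem 3.1]). *If finitely many vectors $z_i\in\mathbb R^n$ satisfy $\sum z_iz_i^T=I$, then there are $s_i\ge0$, at most $4n$ of them nonzero, with $I\preceq\sum s_iz_iz_i^T\preceq9I$.*

## 3 Frame Quantization and Set Functions

Let $A_K^\delta=\{\pm\frac12\delta,\pm\frac32\delta,\dots,\pm(K-\frac12)\delta\}$. Let $\mathcal Q$ round to the nearest element of $A_K^\delta$, with ties rounded upward.

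**Definition 3.1** [5]. Given a FUNTF, a permutation $p$ of $[N]$ and $w\in\mathbb R^d$, put $u_0=0$ and
$$q_n=\mathcal Q\big(u_{n-1}+\langle w,e_{p(n)}\rangle\big),\qquad u_n=u_{n-1}+\langle w,e_{p(n)}\rangle-q_n .$$
The *quantized expansion* of $w$ is $\frac dN\sum_nq_ne_{p(n)}$.

A matrix $W=[w_1,\dots,w_m]$ is *admissible* if $\|W\|_c\le(K-\frac12)\delta$. We write $Q_p$ for the matrix of quantized expansions of its columns.

To describe $W-Q_p$, consider any function $v$ from the subsets of $[N]$ to $[-1,1]^m$. Given disjoint sets $P,A\subset[N]$ and an ordering $\pi=(k_1,\dots,k_n)$ of $A$, define the *increments* and their weighted sum by
$$\phi_{k_i}=v(P\cup\{k_1,\dots,k_i\})-v(P\cup\{k_1,\dots,k_{i-1}\}),\qquad E_P(\pi)=\sum_{k\in A}e_k\phi_k^T .$$
For a permutation $p$ of $[N]$, write $E(p)=E_\emptyset(p)$. Increments lie in $[-2,2]^m$. We will repeatedly use their *locality*: reordering a block of consecutive indices changes neither the increments outside the block nor the sum of those inside it.

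Let $\psi(t)=t-\lfloor t\rfloor-\frac12$.

**Lemma 3.2.** *Let $W$ be admissible, and set*
$$v_j(P)=2\psi\Big(\delta^{-1}\sum_{k\in P}\langle w_j,e_k\rangle+\frac{|P|+1}2\Big).\tag{1}$$
*For every $p$, the state of column $j$ is $u_n=\frac\delta2v_j(\{p(1),\dots,p(n)\})$, and*
$$W-Q_p=\frac{\delta d}{2N}E(p).$$

*Proof.* If $u_{n-1}\in[-\frac\delta2,\frac\delta2)$, then the argument of $\mathcal Q$ lies in $[-K\delta,K\delta)$, so $u_n\in[-\frac\delta2,\frac\delta2)$. Also $u_n\equiv\sum_{i\le n}\langle w_j,e_{p(i)}\rangle-n\delta/2\pmod\delta$. These two facts determine $u_n$ and give the stated formula. By the frame expansion, the error in column $j$ is $\frac dN\sum_n(u_n-u_{n-1})e_{p(n)}$. ∎

## 4 Choosing the Permutation

In this section $e_1,\dots,e_N$ are arbitrary vectors in the unit ball of $\mathbb R^d$, and $v$ is an arbitrary set function with values in $[-1,1]^m$.

### 4.1 A Bound Independent of $N$

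We first show that sorting along a random direction gives a small error on average. Hence every linear functional of the error can be made small from above by some ordering. We then choose these orderings continuously as the functional varies, and finish with a fixed point. This last step follows the pattern used for spherical designs in [8].

The first lemma uses the Lovász extension of a set function [13]. Averaging its gradient is the computation behind the Steiner point of a convex body [17].

**Lemma 4.1.** *Let $P,A$ be disjoint, and suppose $\|e_k-c\|\le\Delta$ for all $k\in A$. There is a random ordering of $A$ such that*
$$\Big\|\mathbb E\sum_{k\in A}(e_k-c)\phi_k^T\Big\|_c\le7\sqrt\kappa\,\Delta .$$

*Proof.* We may assume $A\neq\emptyset$ and $\Delta>0$. For $\theta\in\mathbb R^d$, sort $A$ by increasing $t_k=\langle\theta,e_k-c\rangle$, breaking ties by index. Fix a column $j$ and put $h(\theta)=\sum_kt_k\phi_{k,j}$.

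By locality, $h(\theta)$ does not depend on how ties are broken. So $h$ is continuous and piecewise linear, and almost everywhere
$$\nabla h(\theta)=\sum_k(e_k-c)\phi_{k,j}.$$
Since the $t_k$ are sorted and $|v_j|\le1$, summation by parts gives $|h(\theta)|\le4\max_k|t_k|$.

Let $\theta$ be standard Gaussian. Integration by parts and the Cauchy–Schwarz inequality give
$$\|\mathbb E\nabla h\|=\|\mathbb E[\theta h]\|\le(\mathbb Eh^2)^{1/2}\le4\big(\mathbb E\max_kt_k^2\big)^{1/2}.$$
Clearly $\mathbb E\max t_k^2\le d\Delta^2$. Since $\mathbb E\exp(t_k^2/4\Delta^2)\le\sqrt2$, Jensen's inequality also gives $\mathbb E\max t_k^2\le4\Delta^2\ln(\sqrt2N)$. The smaller of these bounds is at most $3\kappa\Delta^2$, and $4\sqrt3<7$. ∎

**Lemma 4.2.** *There is a complete binary tree of some depth $L$, with a possibly empty set $C_J\subset[N]$ at each node $J$, such that the root carries $[N]$, the children of each node partition its set, and each leaf carries at most one index. Moreover,*
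$$H:=\sum_{\ell<L}\Delta_\ell\le12\kappa,$$
*where $\Delta_\ell$ is the largest diameter of $\{e_k:k\in C_J\}$ over the nodes of level $\ell$.*

*Proof.* Halving cardinalities gives $H\le2\lceil\log_2N\rceil$. Alternatively, every ball is covered by $5^d\le2^{3d}$ balls of half its radius, so we can arrange $\Delta_\ell\le2\cdot2^{-\lfloor\ell/(3d)\rfloor}$. After finitely many levels all diameters vanish, and we finish splitting arbitrarily. This gives $H\le12d$. ∎

Write $|J|$ for the level of $J$. If $C_J\neq\emptyset$, let $c_J=e_k$ for some $k\in C_J$. Otherwise let $c_J$ be the point chosen for the parent of $J$. If $J$ equals $I$ or descends from it, then
$$\|c_I-c_J\|\le\Delta_{|I|},\qquad\|e_k-c_J\|\le\Delta_{|I|}\quad(k\in C_I).\tag2$$

Let $Y=\{y\in\mathbb R^{d\times m}:\|y\|_*\le1\}$. A permutation $p$ *sorts* $\tau\in\mathbb R^N$ if $\tau_{p(1)}\le\dots\le\tau_{p(N)}$. We call $\tau_k$ the *time* of $k$.

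**Lemma 4.3.** *There is a continuous map $\tau:Y\to\mathbb R^N$ such that, whenever $p$ and $p'$ sort $\tau(y)$,*
$$\|E(p)-E(p')\|_c\le8DH,\tag3$$
$$\langle y,E(p)\rangle\le3+(12+28\sqrt\kappa)DH.\tag4$$

*Proof.* Each node will try to arrange its indices in an order minimizing a functional close to $y$. Near a discontinuity of that order, it arranges only an initial segment and leaves the rest to its children. We ensure that at most $2D$ nodes per level are in this situation.

*Step 1: Initial times.* Choose $\epsilon>0$ and open intervals $T_J=(a_J,b_J)$ such that the closures of the intervals of the two children of $J$ are disjoint and lie in $(a_J+\epsilon,b_J)$. Give each index $k$ a constant initial time $\tau_k^0$ in the interval of its leaf. Then $\tau^0_k\in T_J$ exactly when $k\in C_J$. All these conditions persist under sufficiently small changes of the endpoints.

We construct Lipschitz maps $\tau^1,\dots,\tau^L:Y\to\mathbb R^N$ and take $\tau=\tau^L$. Suppose $\tau^\ell$ is given, with $\ell<L$. In Steps 2 and 3, $J$ ranges over level $\ell$.

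*Step 2: Exceptional sets.* For any $D+1$ indices, the corresponding coordinates of $\tau^\ell$ define a Lipschitz map from $Y\subset\mathbb R^D$ to $\mathbb R^{D+1}$. Its image has measure zero. We can therefore perturb the endpoints of level $\ell$ so that, for every $y$, at most $D$ of them occur among the times $\tau^\ell_k(y)$.

Next we use shifted grids, as in Ostrand's covering argument [15]. Give each $J$ a grid of cubes in $\mathbb R^D$, whose walls are the hyperplanes on which a coordinate lies in $o_J+\eta\mathbb Z$. Take the offsets $o_J$ distinct modulo $\eta$, so that each $y$ lies on walls of at most $D$ grids. Take $\eta$ so small that the cubes have $\|\cdot\|_*$-diameter at most $1/(4N)$.

Let $Z_J$ be the closed set of $y\in Y$ that lie on a wall of the grid of $J$ or satisfy $\tau_k^\ell(y)\in\{a_J,b_J\}$ for some $k$. No point lies in more than $2D$ of these sets. By compactness, there is $\rho>0$ such that no point of $Y$ is at distance less than $\rho$ from more than $2D$ of them. Put
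$$\lambda_J(y)=\min\{1,\operatorname{dist}(y,Z_J)/\rho\}.$$
Call $J$ *unfinished* at $y$ if $\lambda_J(y)<1$. At most $2D$ nodes of level $\ell$ are unfinished at any $y$.

*Step 3: Moving the indices.* For $y\notin Z_J$, let
$$P_J=\{k:\tau_k^\ell(y)<a_J\},\qquad A_J=\{k:\tau^\ell_k(y)\in T_J\},$$
and let $y_J$ be the center of the grid cube containing $y$. Let $(k_1,\dots,k_n)$ be the lexicographically first ordering of $A_J$ that minimizes $\langle y_J,E_{P_J}(\cdot)\rangle$. All these data are locally constant on $Y\setminus Z_J$. Define
$$\mu=\min\Big\{a_J+\epsilon,\ \min_{k\in A_J}\tau_k^\ell(y)\Big\},\qquad s_i=a_J+\frac{i}{n+1}(\mu-a_J),$$
$$t_i=\min\big\{1,\max\{0,\ n\lambda_J(y)-i+1\}\big\},\qquad\tau_{k_i}^{\ell+1}(y)=(1-t_i)\tau^\ell_{k_i}(y)+t_is_i .$$
If $y\in Z_J$, the node moves nothing. All other times are unchanged. Indices moved by $J$ remain in $T_J$.

The displacement caused by $J$ is locally Lipschitz on $Y\setminus Z_J$ with a uniform constant, and it is $O(\operatorname{dist}(y,Z_J))$. Apply the first fact to segments in $Y$ that miss $Z_J$ and the second to segments that meet it. This shows that $\tau^{\ell+1}$ is Lipschitz.

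*Step 4: The resulting order.* Fix $y$. Let $B_J=\{k_i:t_i=1\}$, with $B_J=\emptyset$ if $y\in Z_J$. This is an initial segment of $(k_1,\dots,k_n)$. Its times are distinct and precede the new times of all other members of $A_J$. They also lie to the left of the children's intervals, and all later moves in $T_J$ take place within those intervals.

Consequently, in every permutation sorting $\tau(y)$, the set $B_J$ is a consecutive block, ordered as $k_1,k_2,\dots$ and preceded by exactly $P_J$. By locality, an initial segment of a minimizing order is itself minimizing. Thus
$$\text{the order of }B_J\text{ minimizes }\langle y_J,E_{P_J}(\cdot)\rangle\text{ among all orderings of }B_J.\tag5$$

Call a node *active* if all its proper ancestors are unfinished. Each level has at most $4D$ active nodes. A node with $\lambda_J(y)=1$ empties the intervals of its children, so only active nodes move anything.

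Call an index *stray* if some node moves it with $0<t_i<1$, and call the first such node its *origin*. A stray index with origin $I$ had not moved before, so it belongs to $C_I$, and its final time lies in $T_I$. Only unfinished nodes can be origins, each of at most one index.

For $t$ in the root interval, let $g(t)=c_J$, where $J$ is the deepest active node with $t\in T_J$. By (2), the total variation of $g$ is at most $2\cdot4D\cdot H=8DH$. Put $g_k=g(\tau_k(y))$, and note that $g_k=c_J$ on $B_J$. Every index is of one of three kinds.

- It is stray, with origin $I$. Then $\|e_k-g_k\|\le\Delta_{|I|}$ by (2).
- It is not stray and lies in some $B_J$. Then $k\in C_J$, so $\|e_k-c_J\|\le\Delta_{|J|}$.
- It never moved. Then its leaf is active, so $e_k=g_k$.

*Step 5: The estimates.* For $p$ sorting $\tau(y)$, write
$$E(p)=\sum_kg_k\phi_k^T+\sum_{k\text{ stray}}(e_k-g_k)\phi_k^T+\sum_J\ \sum_{\substack{k\in B_J\\k\text{ not stray}}}(e_k-c_J)\phi_k^T.\tag6$$
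Summation by parts bounds the $\|\cdot\|_c$-norm of the first sum by $2+8DH$. By locality, this sum is unchanged if we reorder tied indices or reorder within the blocks $B_J$. The second sum has norm at most $2\cdot2D\cdot H=4DH$ for any ordering. The third sum is the same for all permutations sorting $\tau(y)$. This proves (3).

Now form a random permutation $\tilde p$ from $p$ by rearranging each $B_J$. Put its stray indices first, and order the remaining ones by Lemma 4.1. By (5) and locality,
$$\langle y,E(p)\rangle\le\langle y,\mathbb EE(\tilde p)\rangle+\sum_J4|B_J|\,\|y-y_J\|_*\le\|\mathbb EE(\tilde p)\|_c+1 .$$
Apply (6) to $\tilde p$, with the same $g_k$. By Lemma 4.1, the expectation of the third sum has norm at most $4D\cdot7\sqrt\kappa\,H$. Hence
$$\|\mathbb EE(\tilde p)\|_c\le2+12DH+28\sqrt\kappa\,DH,$$
which proves (4). ∎

**Theorem 4.4.** *For any $e_1,\dots,e_N$ in the unit ball of $\mathbb R^d$ and any set function $v$ with values in $[-1,1]^m$, there is a permutation $p$ with*
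$$\|E(p)\|_c\le600\,md\,\kappa^{3/2}\le600\,md^{5/2}.$$

*Proof.* Let $X$ be the convex hull of all matrices $E(p)$. Let $\Gamma(y)$ be the convex hull of those for which $p$ sorts $\tau(y)$. By continuity of $\tau$, we have $\Gamma(y')\subset\Gamma(y)$ for all $y'$ near $y$. Therefore the map
$$(y,M)\longmapsto\Big(\operatorname*{argmax}_{z\in Y}\langle z,M\rangle\Big)\times\Gamma(y)$$
on $Y\times X$ satisfies the hypotheses of Theorem 2.1. At a fixed point, $M\in\Gamma(y)$ and $\|M\|_c=\langle y,M\rangle$. Take any $p$ sorting $\tau(y)$. By (3), (4) and Lemma 4.2,
$$\|E(p)\|_c\le\langle y,M\rangle+8DH\le3+12\kappa D(20+28\sqrt\kappa)\le600D\kappa^{3/2}.\qquad∎$$

### 4.2 A Polynomial-Time Construction

A different argument reduces the dependence on $m$ and gives an algorithm, at the cost of logarithmic factors. It uses the multilinear extension of a set function [16] and the Shapley–Folkman rounding argument [17].

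**Theorem 4.5.** *In the setting of Theorem 4.4, with $N\ge2$, there is a permutation with*
$$\|E(p)\|_c\le C_d\sqrt m\,(\log N)^{d+4}.$$
*For fixed $d$, a randomized algorithm finds one with probability at least $1/2$, using a number of arithmetic operations and evaluations of $v$ that is polynomial in $N$ and $m$.*

*Proof.* Since $\|E(p)\|_c\le2N$ always holds, we may assume $m\le N^2$. Put $r=\lceil\log_2N\rceil$, $L=2r+d+9$ and $R=\binom{r+d}d$.

*Step 1: Polynomial features.* Index the coordinates of $\mathbb R^R$ by the multi-indices $\alpha$ with $|\alpha|\le r$, and let $f_k=((e_k/2)^\alpha)_\alpha$. Then $f_{k,0}=1$ and $\|f_k\|_1\le2^d$.

Let $\mathbf 1_i$ be the $i$th unit multi-index. Define $(S_ia)_\alpha=2a_{\alpha-\mathbf 1_i}$ if $\alpha_i\ge1$, and $(S_ia)_\alpha=0$ otherwise. Only the terms of top degree are lost in this shift, so
$$\big|e_{k,i}\langle a,f_k\rangle-\langle S_ia,f_k\rangle\big|\le R\|a\|_\infty/N.\tag7$$

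Choose distinct thresholds $s_k\in(0,1)$ such that
$$\#\{k:|s_k-\langle a,f_k\rangle|\le2^{1-L}\}<2R\qquad\text{whenever }\|a\|_\infty\le2.\tag8$$
Independent uniform thresholds work with probability at least $2/3$. Indeed, rounding $a$ to a grid of spacing $2^{-L-d}$ changes each $\langle a,f_k\rangle$ by at most $2^{-L}$. The failure probability is therefore at most
$$2^{(L+d+3)R}(6N2^{-L})^{2R}\le(36/64)^R<1/3.$$

*Step 2: A random order.* For each dyadic interval $I\subseteq[0,1)$ of length greater than $2^{-L}$, take an independent uniform $\xi_I\in[-1,1]^R$. Let $a^0$ be the coordinate vector for $\alpha=0$. With $\beta=1/(2^{d+1}L)$, define
$$\gamma(t)=ta^0+\beta\sum_I\operatorname{dist}(t,\mathbb R\setminus I)\,\xi_I,\qquad0\le t\le1.$$
Then $\|\gamma\|_\infty,\|\gamma'\|_\infty\le2$, and $\langle\gamma(t),f_k\rangle$ increases from $0$ to $1$ with slope in $[\frac12,\frac32]$. Let $t_k$ be the time at which it equals $s_k$. Sort the indices by $t_k$, breaking ties by index.

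Put $E[I]=\sum_{t_k\in I}e_k\phi_k^T$. For dyadic $I$, this depends only on the $\xi_J$ with $J\supseteq I$ or $J\subseteq I$. By (8), an interval of length $2^{-L}$ contains fewer than $2R$ of the times $t_k$.

*Step 3: Conditional means.* Let $I$ be dyadic of length at least $2^{-L}$. We claim that, for any fixed values of the $\xi_J$ with $J\supsetneq I$,
$$\text{every entry of }\mathbb E\,E[I]\text{ has modulus at most }b:=2^{d+5}RL^2.\tag9$$
The first and last subintervals of length $2^{-L}$ contribute at most $8R$. Let $I'$ be the rest of $I$, and suppose it is nonempty.

Because of $\xi_I$, the vectors $\gamma(t)$ for $t\in\overline{I'}$ have uniformly bounded densities. So the probability that $\gamma(t)$ is within distance $\eta$ of a given affine subspace of codimension two is $O(\eta^2)$. Since $\gamma$ is Lipschitz, testing $O(1/\eta)$ times shows that it almost surely avoids the subspace on $\overline{I'}$. The hyperplanes $\langle a,f_k\rangle=s_k$ are distinct. Hence, almost surely, the times $t_k$ in $\overline{I'}$ are distinct and none is an endpoint.

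Fix an entry $(i,j)$. Let $V:[0,1]^N\to[-1,1]$ be the multilinear extension of $v_j$, so that $|\partial_kV|\le2$. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $-\eta$ and to $1$ above $\eta$. Put $z_k(a)=\chi(\langle a,f_k\rangle-s_k)$ and $U(a)=V(z(a))$. As $\eta\to0$, the integral
$$\int_{I'}\sum_ke_{k,i}\,\partial_kV(z(\gamma))\,\chi'\big(\langle\gamma,f_k\rangle-s_k\big)\,\langle\gamma',f_k\rangle\,dt$$
converges almost surely to the $(i,j)$ entry of $E[I']$, and it is bounded by $2N$. Since $\int\chi'(\langle\gamma,f_k\rangle-s_k)\,dt\le2$, inequality (7) shows that it differs by at most $8R$ from
$$\int_{I'}\sum_\alpha\partial_\alpha U(\gamma)\,(S_i\gamma')_\alpha\,dt.\tag{10}$$

Fix $t$ and $\alpha$, and average first over the single variable $\xi_{I,\alpha}$. It moves only the coordinate $\gamma_\alpha(t)$, uniformly over an interval of length $2\beta\operatorname{dist}(t,\partial I)$. The factor $(S_i\gamma')_\alpha$ does not involve this variable and has modulus at most $4$. As $|U|\le1$, the fundamental theorem of calculus gives
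$$\big|\mathbb E\big[\partial_\alpha U(\gamma)(S_i\gamma')_\alpha\big]\big|\le\frac4{\beta\operatorname{dist}(t,\partial I)}.$$
The expectation of (10) therefore has modulus at most $8RL/\beta=2^{d+4}RL^2$. Dominated convergence proves (9).

*Step 4: Fixing the variables.* We fix the $\xi_I$ level by level, starting with the longest interval. At level $\ell$, let $G_I(\xi_I)$ be the expectation of $E[I]$ given $\xi_I$ and the values already fixed. By (9), applied to the two halves of $I$, its entries have modulus at most $2b$.

Write the mean of each $G_I$ as a finite convex combination of its values. Among all choices of convex weights on these values that preserve $\sum_I\mathbb EG_I$, take an extreme point. There are $2^\ell+D$ equality constraints, so at most $2^\ell+D$ weights are nonzero. Thus all but at most $D$ intervals receive a single value.

Choose the remaining values independently according to their weights. By Hoeffding's inequality, with probability at least $1-1/(10L)$, every entry of the conditional mean of $E(p)$ changes by $O(b\sqrt{D\log(2DL)})$. The initial mean is bounded by (9). After $L$ levels the permutation is determined, and its entries satisfy
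$$|E(p)_{ij}|=O\big(Lb\sqrt{D\log(2DL)}\big)\le C_d\sqrt m(\log N)^{d+4}.$$

For the algorithm, replace the law of each $\xi_I$ by a finite sample, and estimate each value of $G_I$ by independent simulations. All entries are bounded by $2N$, and $2^L=O_d(N^2)$. By Hoeffding's inequality, polynomially many samples make all these averages accurate to $2^{-L}$ with probability at least $0.99$. This adds $O(1)$ to each entry per level. The extreme points are found by Gaussian elimination. The total failure probability is less than $\frac13+\frac1{10}+\frac1{100}<\frac12$. ∎

## 5 Error Estimates

The resulting method differs from that of [9] only in its second step.

> **Algorithm 1** (Weight-Adapted Frame Quantization)
>
> **Require:** $W\in\mathbb R^{d\times m}$ and a FUNTF for $\mathbb R^d$.
> 1. Choose $K$ and $\delta$ so that $W$ is admissible.
> 2. Choose $p$ by Theorem 4.4 or Theorem 4.5, applied to the set function (1).
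> 3. Apply Definition 3.1 to every column, using this $p$.
>
> **Ensure:** The quantized matrix $Q_p$.

**Theorem 5.1.** *For every FUNTF of $N\ge2$ vectors in $\mathbb R^d$, every $K\ge1$ and every admissible $W\in\mathbb R^{d\times m}$, there is a permutation $p$ with*
$$\|W-Q_p\|_c\le\frac{300\,\delta\,md^2\kappa^{3/2}}N .$$
*For fixed $d$, a permutation with $\|W-Q_p\|_c\le C_d\,\delta\sqrt m(\log N)^{d+4}/N$ can be found in randomized polynomial time.*

*Proof.* Combine Lemma 3.2 with Theorems 4.4 and 4.5. ∎

For networks, we apply Theorem 5.1 to all weight matrices placed side by side, and then replace the layers one at a time as in [9]. As there, we omit biases. We assume that $K$ and $\delta$ make the combined matrix admissible.

### 5.1 Feedforward Networks

Let $f(x)=W_n\varrho(\cdots\varrho(W_1x)\cdots)$ have $n\ge2$ layers, input dimension $m_0$, output dimension $m_n$ and hidden width $d$. Suppose the activation $\varrho$ is $\Lambda$-Lipschitz with $\varrho(0)=0$. Form $f_Q$ by quantizing $W_1,\dots,W_{n-1}$ and $W_n^T$.

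**Corollary 5.2.** *For every FUNTF for $\mathbb R^d$ there is one permutation, used in all layers, such that for all $x$*
$$\|f(x)-f_Q(x)\|\le\Lambda^{n-1}\Big(\prod_{i=1}^n(\|W_i\|+\varepsilon)-\prod_{i=1}^n\|W_i\|\Big)\|x\|,$$
*where*
$$\varepsilon=\frac{300\,\delta d^2\kappa^{3/2}}N\big(m_0+(n-2)d+m_n\big)\sqrt{\max\{m_0,d,m_n\}}.$$

*Proof.* A matrix $M$ with $s$ columns satisfies $\|M\|\le\sqrt s\|M\|_c$. So Theorem 5.1 gives $\|W_i-Q_i\|\le\varepsilon$ in every layer. Replacing layer $j$, after layers $1,\dots,j-1$ have been replaced, changes the output by at most
$$\Lambda^{n-1}\varepsilon\prod_{i>j}\|W_i\|\prod_{i<j}(\|W_i\|+\varepsilon)\,\|x\|.$$
The sum over $j$ telescopes. ∎

### 5.2 Networks with Residual Blocks

Let $g$ consist of $n$ blocks $x\mapsto W_{i,2}\varrho(W_{i,1}x)+x$ separated by activations $\varrho$, where $\varrho$ is ReLU. Suppose all weight matrices are $d\times d$ with norm at most $\lambda$.

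**Corollary 5.3.** *For every FUNTF for $\mathbb R^d$ there is one permutation, used in all blocks, such that for all $x$*
$$\|g(x)-g_Q(x)\|\le\Big(\big(1+(\lambda+\varepsilon)^2\big)^n-(1+\lambda^2)^n\Big)\|x\|,\qquad\varepsilon=\frac{600\,\delta nd^{7/2}\kappa^{3/2}}N.$$

*Proof.* Theorem 5.1 with $m=2nd$ bounds each matrix error by $\varepsilon$. Put $a=1+\lambda^2$ and $a'=1+(\lambda+\varepsilon)^2$. An original block is $a$-Lipschitz, and a quantized block increases norms by a factor of at most $a'$. At an input $x$, the two differ by at most $\varepsilon(2\lambda+\varepsilon)\|x\|=(a'-a)\|x\|$. The total error is thus at most
$$\sum_{j=1}^na^{n-j}(a'-a)(a')^{j-1}\|x\|=\big((a')^n-a^n\big)\|x\|.\qquad∎$$

For a fixed network and step size, both bounds are $O(N^{-1})\|x\|$, uniformly over all FUNTFs. The corresponding bounds in [9] are $O(N^{-1/d})\|x\|$.

## 6 Lower Bounds

The rate $1/N$ cannot be improved for general FUNTFs. If the frame consists of $N/d$ copies of the standard basis, the first coordinate of every quantized expansion lies in a fixed translate of $\frac{\delta d}N\mathbb Z$. Hence some admissible vector has error at least $\delta d/(2N)$ for every permutation.

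We next show that the constant must grow with the number of columns.

**Theorem 6.1.** *Let $d\ge5$ and $2K-1\ge\sqrt d$. For all sufficiently large $N$, there are a FUNTF of $N$ vectors in $\mathbb R^d$ and an admissible $W$ with $m=4N+4$ columns such that every permutation satisfies*
$$\|W-Q_p\|_c\ge\frac{c_d\,\delta}N\cdot\frac{m^{\frac12-\frac1{d-2}}}{\sqrt{\log m}}.$$

*Proof.* Take $f_k\in\mathbb R^{d-1}$ from Theorem 2.2 and put $e_k=(d^{-1/2},\sqrt{1-1/d}\,f_k)$. These vectors form a FUNTF, with pairwise distances at least $\rho=c_dN^{-1/(d-2)}$.

For $t\in[0,1]$, the vector $w(t)=\delta\sqrt d\,(t-\frac12)(1,0,\dots,0)^T$ is admissible. All its frame coefficients equal $\delta(t-\frac12)$. By Lemma 3.2, its states are $u_n=\delta\psi(nt+\frac12)$ for every permutation. Summation by parts shows that its error is $\frac{\delta d}NG_p(t)$, where
$$G_p(t)=\sum_{n=1}^N\psi\big(nt+\tfrac12\big)z_n,\qquad z_n=e_{p(n)}-e_{p(n+1)}\ \ (n<N),\qquad z_N=e_{p(N)}.$$

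In $L^2[0,1]$ we have $\psi(t+\frac12)=\sum_{a\ge1}(-1)^{a+1}\sin(2\pi at)/(\pi a)$. For a prime $\ell\in(N/2,N)$, the coefficient of $\sin(2\pi\ell t)$ in $G_p$ is therefore $(z_\ell+z_1/\ell)/\pi$. For large $N$, its norm is at least $(\rho-4/N)/\pi\ge\rho/(2\pi)$. Parseval's identity and the prime number theorem give an absolute constant $c>0$ such that
$$\int_0^1\|G_p(t)\|^2dt\ge\frac{c\rho^2N}{\log N}\qquad\text{for every }p.\tag{11}$$

It remains to select values of $t$ that work for all permutations at once. Let $\mathcal V$ be the span of the constant function and the functions $\psi(nt+\frac12)$, $n\le N$. Its members are affine on the pieces of a common finite partition. The two-point Gauss rule on each piece is thus a positive quadrature that is exact for products of two members.

Apply Theorem 2.3 to the vectors of values of an orthonormal basis of $\mathcal V$ at the quadrature nodes, scaled by the square roots of the quadrature weights. We obtain at most $4N+4$ points $t_j$ and weights $\omega_j>0$ with
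$$\int_0^1h^2\le\sum_j\omega_jh(t_j)^2\le9\int_0^1h^2\qquad(h\in\mathcal V).$$
Taking $h=1$ gives $\sum\omega_j\le9$. Each coordinate of $G_p$ belongs to $\mathcal V$, so
$$\max_j\|G_p(t_j)\|^2\ge\frac19\int_0^1\|G_p\|^2 .$$
Let $W$ have the columns $w(t_j)$, repeated if necessary so that $m=4N+4$. The result follows from (11). ∎

For these frames and alphabets, every permutation has worst-case error at least $c_d\delta N^{-1/2-1/(d-2)}(\log N)^{-1/2}$ over the admissible vectors. Since $d\ge5$, this is not $O(1/N)$, so the permutation in Theorem 5.1 must depend on the weights. Moreover, a bound of the form $C_d\delta m^a(\log N)^{C_d}/N$ for all alphabets requires $a\ge\frac12-\frac1{d-2}$. The exponent $\frac12$ in Theorem 5.1 is thus the smallest one valid in every dimension.

## 7 Conclusions and Future Work

Once its order is adapted to the weights, every unit-norm tight frame attains the rate $O(1/N)$ under first-order $\Sigma\Delta$ quantization, however large its frame variation is. The only properties of the quantizer that we used are that its state is bounded and is determined by the set of frame elements already processed. Our constants are large, and we claim no numerical improvement at the frame sizes tested in [9]. The following questions remain open.

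1. Can the two bounds in Theorem 5.1 be combined into $C_d\,\delta\sqrt m/N$?
2. The proof of Theorem 4.4 is nonconstructive, and the algorithm of Theorem 4.5 is polynomial only for fixed $d$. Can a comparable permutation be found in time polynomial in $d$, $m$ and $N$?
3. Our upper bounds cover one-bit quantization, while Theorem 6.1 requires $2K-1\ge\sqrt d$. Does the same lower bound hold for $K=1$?
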